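\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{booktabs}
\hideLIPIcs
\nolinenumbers

\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\polyI}{|\calI|^{\bigoh(1)}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W}[1]}
\newcommand{\CC}[1]{\textup{\textsc{ConsCheck: #1}}}
\newcommand{\CCIS}{\CC{Independent Set}\textup{[degree]}}
\newcommand{\problembox}[3]{\par\medskip\noindent
\begin{tabular}{p{0.95\linewidth}}\hline #1\\ \hline
\textbf{Input:} #2\\ \textbf{Output:} #3\\ \hline\end{tabular}\par\medskip}

\title{Consistency Checking by Counting: A Short Route to Tractability with Few Samples}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistency Checking by Counting}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Parameterized complexity and exact algorithms}
\keywords{consistency checking, inclusion--exclusion, fixed-parameter tractability}

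\begin{document}
\maketitle

\begin{abstract}
In 2023, Ganian, Khazaliya and Simonov studied graph problems in which one solution has to fit a whole list of positive and negative samples. Their main algorithmic result is that these ``consistency checking'' versions of \textsc{2-Coloring}, \textsc{Matching}, \textsc{($k$-)Path} and bounded-degree \textsc{Independent Set} become fixed-parameter tractable when the number of negative samples (for the last problem, of all samples) joins the parameter. They prove it by four separate constructions.

We derive all four cases from one inclusion--exclusion formula, which reduces consistency checking to counting in a single graph. For the first three problems we obtain the original statements in full. For \textsc{Independent Set} with solution size $k$, degree $d$ and $t$ samples, $t^-$ of them negative, we obtain time $2^{t^-}(dt)^k$ up to a polynomial factor. This replaces the originally stated bound $(kdt)^{\bigoh(k^2)}$, which we show to be unattainable unless $\FPT=\Wone$.
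\end{abstract}

\section{Introduction}

A learning algorithm typically draws some labeled samples and then looks for a hypothesis that explains them. The second step is a search problem, known as \emph{consistency checking}, and its complexity largely governs whether efficient proper PAC learning is possible~\cite{PV88}. Brand, Ganian and Simonov~\cite{BGS23} carried this link over to parameterized complexity. Ganian, Khazaliya and Simonov~\cite{GKS23} then examined consistency checking for classical graph problems, and found it to be hard even for \textsc{2-Coloring} and \textsc{Matching}.

Their work culminates in four algorithms which overcome this hardness when there are few samples~\cite[Theorems 16, 20, 21 and 25]{GKS23}.\footnote{Statements and theorem numbers refer to the arXiv version of~\cite{GKS23}.} No single statement there is designated as the main theorem, so we take these four together to be the main result and reprove all of them. Table~\ref{tab:results} lists the statements.

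\smallskip
\noindent\textbf{From Negative Samples to Counting.}\quad
Positive samples are easy to combine. For instance, a set is independent in several graphs exactly when it is independent in their union. A negative sample instead asks the solution to fail somewhere, and the proofs in~\cite{GKS23} keep track of these failures. For \textsc{2-Coloring}, they assign signatures to samples, branch on the small ones and treat the large ones by a pigeonhole argument. For \textsc{Matching} and \textsc{Path}, they design two dynamic programs on top of color coding. For \textsc{Independent Set}, they guess a labeled template, apply color coding, list the copies of each component of the template, and finish with an exchange argument for components with many copies.

We never locate a failure. By inclusion--exclusion, the number of solutions is a signed sum of solution counts for instances in which each negative sample has been either dropped or \emph{made positive}. Such an instance collapses to a single graph, where counting takes a product over components, a binomial coefficient, a matrix power or a short recursion. Our proofs for \textsc{2-Coloring} and \textsc{Independent Set} use no outside result. \textsc{Matching} and \textsc{Path} share one proof, whose only outside ingredient is the standard hash family that~\cite{GKS23} uses as well.

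\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}\toprule
Problem & Statement in~\cite{GKS23} & Proved here\\ \midrule
\textsc{2-Coloring} & $\FPT$ in $t^-$ & $2^{t^-}$ (Thm.~\ref{thm:col})\\
\textsc{Matching} & $2^{\bigoh(k+t^-)}$ & $2^{t^-+\bigoh(k)}$ (Thm.~\ref{thm:edge})\\
\textsc{($k$-)Path} & $2^{\bigoh(k+t^-)}$ & $2^{t^-+\bigoh(k)}$ (Thm.~\ref{thm:edge})\\
\textsc{Independent Set}[degree] & $\FPT$ in $k+d+t$; $(kdt)^{\bigoh(k^2)}$\,$^\star$ & $2^{t^-}(dt)^k$ (Thm.~\ref{thm:is})\\ \bottomrule
\end{tabular}
\caption{Deterministic running times for consistency checking, with polynomial factors omitted. Here $k$ is the solution size, $d$ bounds the degree of each sample, and $t^-$ of the $t$ samples are negative. The bound marked $^\star$ would imply $\FPT=\Wone$ (Thm.~\ref{thm:lower}).}
\label{tab:results}
\end{table}

\smallskip
\noindent\textbf{A Correction.}\quad
There is one claim that we do not recover. Besides fixed-parameter tractability, Theorem~25 of~\cite{GKS23} asserts the running time $(kdt)^{\bigoh(k^2)}\cdot n^{\bigoh(1)}$ for \textsc{Independent Set} on $n$ vertices. Its proof bounds the number of templates by $2^{k^2}$. However, a template assigns a set of negative samples to each of $\binom k2$ vertex pairs, so there are $2^{t^-\binom k2}$ of them. This does not affect fixed-parameter tractability, but we show that no algorithm meets the stated bound unless $\FPT=\Wone$. Our algorithm replaces the missing factor by $2^{t^-}$, and it meets the stated bound whenever $t^-=\bigoh(k^2\log(kdt))$.

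\smallskip
\noindent\textbf{Related Work.}\quad
The tools below are all known. Our contribution is the observation that they replace the constructions of~\cite{GKS23}, which are the only earlier proofs of the four theorems that we know of. Inclusion--exclusion over constraints was used for \textsc{Satisfiability} by Iwama~\cite{Iwa89} and Lozinskii~\cite{Loz92}. Sieving walks to obtain paths appears in the work of Karp~\cite{Kar82}, and Amini, Fomin and Saurabh~\cite{AFS12} combined such a sieve with color coding~\cite{AYZ95}.

Fixed-parameter algorithms for counting independent sets in bounded-degree graphs were given in~\cite{PR17,CDFGL19}. The one we present is Weitz's ratio recursion~\cite{Wei06} run on truncated power series, an idea found in the work of Bencs and Regts~\cite{BR25} and of Shao and Shi~\cite{SS25}. Bare tractability of the \textsc{Independent Set} variant could also be extracted from first-order model checking on bounded-degree structures~\cite{See96}, at the price of importing a locality theorem. Finally, our lower bound combines the \textsc{Set Cover} encoding of~\cite[Theorem 22]{GKS23} with a reduction of Lin~\cite[Lemma 3.9]{Lin19}, who attributes its idea to Karthik, Laekhanukit and Manurangsi~\cite{KLM19}.

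\section{Preliminaries}

We write $[q]=\{1,\dots,q\}$, and refer to~\cite{CFK15} for background on parameterized complexity.

\subsection{Consistency Checking}

A \emph{sample list} $\calI$ consists of a set $V$ of $n$ vertices and $t\ge1$ graphs $G_i=(V,E_i)$, each labeled \emph{positive} or \emph{negative}. Its encoding length is $|\calI|\ge n+t$. We number the samples so that the negative ones are $G_1,\dots,G_{t^-}$. For $J\subseteq[t^-]$, let $G^J$ be the graph on $V$ formed by the union of all positive samples and all $G_j$ with $j\in J$. In each problem below, an algorithm must return a solution or report that there is none.

\subsection{Inclusion--Exclusion}

Consider a finite multiset of subsets of a finite ground set $Y$, called \emph{candidates}, and $q$ properties of such subsets, called \emph{flaws}. For $U\subseteq Y$ and $J\subseteq[q]$, let $N(U,J)$ be the number of candidates, with multiplicity, that are contained in $U$ and have flaw $j$ for every $j\in J$. Nothing is required of the other flaws.

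\begin{lemma}\label{lem:sieve}
One can find a flawless candidate, or decide that none exists, using at most $(|Y|+1)2^q$ evaluations of $N$ and as many additions and subtractions.
\end{lemma}

\begin{proof}
The number of flawless candidates contained in $U$ is
\[
\sum_{J\subseteq[q]}(-1)^{|J|}N(U,J).
\]
Indeed, a candidate in $U$ whose set of flaws is $K$ contributes $\sum_{J\subseteq K}(-1)^{|J|}$, which is $1$ if $K=\emptyset$ and $0$ otherwise. If the sum vanishes for $U=Y$, we reject. Otherwise we start from $U=Y$, go through its elements once, and delete each element whose removal keeps the sum positive. The final set $U$ contains a flawless candidate $X$. Any element outside $X$ would have been deleted, so $U=X$.
\end{proof}

In our applications all these numbers have polynomially many bits.

\section{Partitioning Problems: 2-Coloring}

Our first application shows the method in its plainest form.

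\problembox{\CC{2-Coloring}}{A sample list $\calI$.}{A set $X\subseteq V$ such that $(X,V\setminus X)$ properly colors every positive sample and no negative sample.}

\begin{theorem}\label{thm:col}
\CC{2-Coloring} can be solved in time $2^{t^-}\cdot\polyI$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sieve} with $Y=V$. The candidates are the sets $X$ for which $(X,V\setminus X)$ properly colors all positive samples, and $X$ has flaw $j\in[t^-]$ if this coloring is proper for $G_j$. Then $N(U,J)$ counts the proper colorings $(X,V\setminus X)$ of $G^J$ with $X\subseteq U$.

This number is $0$ if $G^J$ is not bipartite. Otherwise $X$ is formed by choosing one of the two sides of each connected component, where an isolated vertex has one empty side. Hence $N(U,J)$ is the product, over all components, of the number of sides contained in $U$. It can thus be computed in polynomial time.
\end{proof}

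\section{Consistency Checking for Edge Search Problems}

We next treat the two problems whose solutions are sets of edges.

\problembox{\CC{Matching} (respectively, \CC{($k$-)Path})}{A sample list $\calI$ and an integer $k$.}{A set $F\subseteq\binom V2$ of size $k$ that is the edge set of a matching (respectively, a path) in every positive sample and in no negative sample.}

We need the perfect hash families of Naor, Schulman and Srinivasan~\cite{NSS95} (see also~\cite[Section 5.6]{CFK15}): for $1\le r\le n$, one can deterministically list, in time $2^{\bigoh(r)}n^{\bigoh(1)}$, colorings $c\colon V\to[r]$ such that every $r$-element subset of $V$ receives all $r$ colors under at least one of them. The requirement that a color be used turns out to be just one more negative sample.

\begin{theorem}\label{thm:edge}
\CC{Matching} and \CC{($k$-)Path} can both be solved in time $2^{t^-+\bigoh(k)}\cdot\polyI$.
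\end{theorem}

\begin{proof}
We may assume $3\le k\le\binom n2$, since smaller $k$ is handled by brute force and larger $k$ allows no solution. If no sample is positive, then any $k$ pairs that include a triangle form a solution. Otherwise, let $Y$ be the intersection of the positive edge sets. The solutions are the $k$-edge matchings (or paths) $F\subseteq Y$ with $F\not\subseteq E_j$ for all $j\in[t^-]$. Each has exactly $r$ vertices, where $r=2k$ for matchings and $r=k+1$ for paths, so we may assume $r\le n$.

\smallskip\noindent\textit{Algorithm.}\quad
For each coloring $c$ in the hash family, apply Lemma~\ref{lem:sieve} as follows. For matchings, the candidates are all $k$-element subsets of $Y$. For paths, they are the edge sets of all walks $v_0,\dots,v_k$ in $(V,Y)$, with one copy per walk. Put $D_j=E_j$ for $j\in[t^-]$, and for $a\in[r]$ let $D_{t^-+a}$ consist of the pairs with no endpoint of color $a$. A candidate has flaw $j\in[t^-+r]$ if it is contained in $D_j$.

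Now $N(U,J)$ counts the candidates inside $D=U\cap\bigcap_{j\in J}D_j$. For matchings this is $\binom{|D|}{k}$. For paths it is the sum of the entries of $A^k$, where $A$ is the adjacency matrix of $(V,D)$. Both take polynomial time to compute, so each coloring costs time $2^{t^-+r}\polyI$ and the total is as claimed.

\smallskip\noindent\textit{Correctness.}\quad
A flawless candidate touches every color, and hence $r$ distinct vertices. A set of $k$ edges with $2k$ distinct endpoints is a matching, and a walk $v_0,\dots,v_k$ with $k+1$ distinct vertices is a path. As the candidate lies in $Y$ and in no negative sample, it is a solution. Conversely, the vertices of any solution receive all $r$ colors under some $c$, and for this $c$ the solution is a flawless candidate.
\end{proof}

\section{Consistency Checking for Vertex Search: Independent Set}

The remaining problem is the following one, where we may assume $d\ge1$ and $1\le k\le n$.

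\problembox{\CCIS}{Integers $k,d$ and a sample list $\calI$ whose graphs have maximum degree at most $d$.}{A set $X\subseteq V$ of size $k$ that is independent in every positive sample and in no negative sample.}

We first justify the correction announced in the introduction. The algorithm that follows does not depend on it.

\begin{theorem}\label{thm:lower}
Unless $\FPT=\Wone$, there is no computable $g\colon\mathbb N\to\mathbb N$ for which \CCIS{} can be solved in time $(kdt)^{g(k)}\cdot n^{\bigoh(1)}$.
\end{theorem}

\begin{proof}
We reduce from the $\Wone$-hard problem of deciding whether an $m$-vertex graph $H$ has a clique of size $h\ge3$. Assume that $H$ has an edge, and name its vertices by distinct strings of $b=\lceil\log_2m\rceil$ bits.

\smallskip\noindent\textit{Construction.}\quad
For all $i<j$ in $[h]$ and each ordered pair $(u,v)$ of adjacent vertices of $H$, create a pair of new vertices. We call it a \emph{link} of type $\{i,j\}$, which \emph{proposes} $u$ for $i$ and $v$ for $j$. Let $V$ be the union of the links, and set $k=2\binom h2$. There are two kinds of samples, all negative.
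\begin{enumerate}
\item For each type, one sample has as its edges all links of that type.
\item For each ordered triple $(i,j,j')$ of distinct indices in $[h]$ and each $p\in[b]$, one sample has as its edges the links of type $\{i,j\}$ whose proposal for $i$ has $p$-th bit $1$, and the links of type $\{i,j'\}$ whose proposal for $i$ has $p$-th bit $0$.
\end{enumerate}
Links are disjoint, so we can take $d=1$. Moreover, $t\le h^3b$ and $n\le h^2m^2$.

\smallskip\noindent\textit{Correctness.}\quad
A $k$-element set $X$ contains an edge of every sample of the first kind if and only if it is the union of one link of each type. For such an $X$, let $y_{ij}$ be the proposal for $i$ made by its link of type $\{i,j\}$. Then $X$ contains an edge of the sample for $(i,j,j')$ and $p$ if and only if the $p$-th bit of $y_{ij}$ is at least that of $y_{ij'}$. Since $j$ and $j'$ can be swapped, $X$ is a solution if and only if, for each $i$, all $y_{ij}$ equal one vertex $y_i$. In that case $y_1,\dots,y_h$ are pairwise adjacent. Conversely, every $h$-clique gives such a choice of links.

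Finally, put $\gamma=g(k)$. We have $b^\gamma\le\gamma!\,e^b\le\gamma!\,(2m)^2$, and so $(kdt)^\gamma\le h^{5\gamma}\gamma!\,(2m)^2$. As $\gamma$ depends only on $h$, the assumed algorithm would find cliques in fixed-parameter time.
\end{proof}

To apply Lemma~\ref{lem:sieve}, we only have to count independent sets in one graph of bounded degree. We do this by the recursion of~\cite{Wei06,BR25}, which we derive in full.

\begin{lemma}\label{lem:count}
In an $n$-vertex graph of maximum degree at most $\Delta$, where $\Delta\ge1$, the independent sets of size $k\le n$ can be counted in time $\Delta^k\cdot n^{\bigoh(1)}$.
\end{lemma}

\begin{proof}
For a vertex set $S$, let $Z_S=\sum_Xx^{|X|}$, summed over all independent sets $X\subseteq S$. It has constant term $1$, and so is invertible as a power series over $\mathbb Z$. By a \emph{ratio} we mean a series $Z_S/Z_{S-v}$ with $v\in S$. Deleting the vertices of a set $W\subseteq S$ one at a time writes $Z_S/Z_{S\setminus W}$ as a telescoping product of $|W|$ ratios. Since $Z_\emptyset=1$, the polynomial of the whole graph is a product of $n$ ratios. We want its coefficient of $x^k$, so it suffices to compute ratios modulo $x^{k+1}$.

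Let $v\in S$, and let $W$ be the set of its neighbors in $S$. An independent set either omits $v$, or contains $v$ and avoids $W$. Thus $Z_S=Z_{S-v}+xZ_{(S-v)\setminus W}$, that is,
\[
\frac{Z_S}{Z_{S-v}}=1+x\left(\frac{Z_{S-v}}{Z_{(S-v)\setminus W}}\right)^{-1}.
\]
The quotient in parentheses is a product of at most $\Delta$ ratios. Because of the factor $x$, we can therefore compute a ratio modulo $x^{\ell+1}$ from at most $\Delta$ ratios modulo $x^\ell$. Every ratio is $1$ modulo $x$, so the recursion has depth at most $k$ and makes at most $(k+1)\Delta^k$ calls.

We only invert series with constant term $1$, and the answer is at most $2^n$. Hence all coefficients may be reduced modulo $2^{n+1}$, and each call takes polynomial time.
\end{proof}

\begin{theorem}\label{thm:is}
\CCIS{} can be solved in time $2^{t^-}(dt)^k\cdot\polyI$, and hence is fixed-parameter tractable with respect to $k+d+t$.
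\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sieve} with $Y=V$. The candidates are the $k$-element sets that are independent in all positive samples, and flaw $j\in[t^-]$ is being independent in $G_j$. Then $N(U,J)$ is the number of independent sets of size $k$ in $G^J[U]$. This graph has maximum degree at most $dt$, so $N(U,J)$ is $0$ if $|U|<k$ and is otherwise computed by Lemma~\ref{lem:count} in time $(dt)^k\cdot\polyI$.
\end{proof}

\section{Concluding Remarks}

The four tractability results have a common cause. Whenever the hypotheses that fit a list of positive samples can be counted inside any given subset of the ground set, each negative sample merely doubles the number of counts required. As Theorem~\ref{thm:edge} illustrates, it can be enough to count a relaxed family of hypotheses and let additional flaws remove the unwanted ones.

Lemma~\ref{lem:sieve} makes no reference to graphs, and it would be natural to try it on other learning problems from~\cite{BGS23}. We also leave open whether the factor $2^{t^-}$ in Theorem~\ref{thm:col} can be lowered to $(2-\varepsilon)^{t^-}$ for some $\varepsilon>0$.

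\begin{thebibliography}{99}
\bibitem{AYZ95} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM} 42(4):844--856, 1995.
\bibitem{AFS12} O. Amini, F. V. Fomin and S. Saurabh. Counting subgraphs via homomorphisms. \emph{SIAM J. Discrete Math.} 26(2):695--717, 2012.
\bibitem{BR25} F. Bencs and G. Regts. Barvinok's interpolation method meets Weitz's correlation decay approach. arXiv:2507.03135, 2025.
\bibitem{BGS23} C. Brand, R. Ganian and K. Simonov. A parameterized theory of PAC learning. In \emph{AAAI}, 2023. arXiv:2304.14058.
\bibitem{CDFGL19} R. Curticapean, H. Dell, F. V. Fomin, L. A. Goldberg and J. Lapinskas. A fixed-parameter perspective on \#BIS. \emph{Algorithmica} 81, 2019. arXiv:1702.05543.
\bibitem{CFK15} M. Cygan, F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{GKS23} R. Ganian, L. Khazaliya and K. Simonov. Consistency-checking problems: A gateway to parameterized sample complexity. In \emph{IPEC}, 2023. arXiv:2308.11416.
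\bibitem{Iwa89} K. Iwama. CNF satisfiability test by counting and polynomial average time. \emph{SIAM J. Comput.} 18(2):385--391, 1989.
\bibitem{Kar82} R. M. Karp. Dynamic programming meets the principle of inclusion and exclusion. \emph{Oper. Res. Lett.} 1(2):49--51, 1982.
\bibitem{KLM19} Karthik C. S., B. Laekhanukit and P. Manurangsi. On the parameterized complexity of approximating dominating set. \emph{J. ACM} 66(5), 2019.
\bibitem{Lin19} B. Lin. A simple gap-producing reduction for the parameterized set cover problem. In \emph{ICALP}, 2019. Numbering as in arXiv:1902.03702.
\bibitem{Loz92} E. L. Lozinskii. Counting propositional models. \emph{Inf. Process. Lett.} 41(6):327--332, 1992.
\bibitem{NSS95} M. Naor, L. J. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, pages 182--191, 1995.
\bibitem{PR17} V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM J. Comput.} 46(6):1893--1919, 2017.
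\bibitem{PV88} L. Pitt and L. G. Valiant. Computational limitations on learning from examples. \emph{J. ACM} 35(4):965--984, 1988.
\bibitem{See96} D. Seese. Linear time computable problems and first-order descriptions. \emph{Math. Struct. Comput. Sci.} 6(6):505--526, 1996.
\bibitem{SS25} S. Shao and K. Shi. Zero-freeness is all you need: A Weitz-type FPTAS for the entire Lee--Yang zero-free region. arXiv:2509.06623, 2025.
\bibitem{Wei06} D. Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, pages 140--149, 2006.
\end{thebibliography}

\end{document}
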